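# Lower bounds for the stopping test and the proximal point algorithms of the LAROS problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan, Toh and Vavasis gave two proximal point algorithms for the "large approximately rank-one submatrix" (LAROS) problem, and a test that certifies the optimal support from an $\epsilon$-accurate solution. We study how small $\epsilon$ must be. For each fixed rational penalty parameter, we construct $n\times n$ matrices with bounded nonnegative integer entries whose LAROS solution is unique and of rank one. On these matrices the test succeeds, but only when $\log(1/\epsilon)\ge 2^{\Omega(n^2/\log n)}$. Conversely, $\log(1/\epsilon)\le 2^{O(n^2)}$ suffices for all bounded nonnegative integer data on which the test can succeed. On our matrices, the primal algorithm needs doubly exponentially many iterations to approach the solution, and the dual algorithm with exact subproblems misses the optimal support for $2^{\Omega(n^2/\log n)}$ iterations. Both iteration bounds assume a zero starting point and step parameters of polynomial bit length.

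## 1 Introduction

When the columns of a nonnegative matrix $A$ are images, a feature shared by several images appears as a submatrix of rank close to one. To locate such a submatrix, Doan and Vavasis [4] introduced the convex LAROS problem

$$
\min\ \|X\|_\theta:=\|X\|_*+\theta\|X\|_1\quad\text{s.t.}\quad\langle A,X\rangle=1, \tag{1}
$$

where $\theta>0$. The feature is read from the support of the solution. Doan, Toh and Vavasis [3] solve (1) by proximal point algorithms, and they give a test that stops the computation once the support is certified. They do not bound the accuracy or the number of iterations that this takes. In this paper we determine the worst-case accuracy up to a logarithmic factor in the second exponent. We also show that another stopping rule would not make the algorithms efficient in the worst case, since the iterates themselves remain wrong for a long time.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $E$ is a matrix of ones, and logarithms are binary. By [4, Proposition 4], the dual norm of $\|\cdot\|_\theta$ is

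$$
\|A\|_\theta^*=\min\big\{\max\{\|Y\|_2,\|V\|_\infty\}:\ A=Y+\theta V\big\}. \tag{2}
$$

### Algorithms and Stopping Test

The algorithms of [3] work with pairs $\mathbf X=(X_1,X_2)$. Let

$$
f(\mathbf X)=\|X_1\|_*+\theta\|X_2\|_1,\qquad \mathcal A(\mathbf X)=(\langle A,X_1\rangle,\,X_1-X_2),\qquad b=(1,0).
$$

Given parameters $\lambda_k>0$, the *primal algorithm* is

$$
\mathbf X^{k+1}\approx p_{\lambda_k}(\mathbf X^k):=\arg\min\Big\{f(\mathbf X)+\tfrac1{2\lambda_k}\|\mathbf X-\mathbf X^k\|^2:\ \mathcal A(\mathbf X)=b\Big\}. \tag{3}
$$

The *dual algorithm*, with exact subproblems, is

$$
\mathbf X^k\in\arg\min\Big\{f(\mathbf X)+\tfrac1{2\lambda_k}\|y^k+\lambda_k(b-\mathcal A(\mathbf X))\|^2\Big\},\qquad y^{k+1}=y^k+\lambda_k(b-\mathcal A(\mathbf X^k)). \tag{4}
$$

The extracted support is that of $X_2^k$.

For the test, choose nonempty sets of rows and columns. Partition all matrices accordingly, with the chosen submatrix as the $(1,1)$ block, and consider the equations

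$$
(\lambda A_{11}-\theta E)v=u,\qquad(\lambda A_{11}-\theta E)^Tu=v,\qquad u^Tu=1. \tag{5}
$$

We pad $u$ and $v$ with zeros when needed. The test *accepts with tolerance* $\epsilon\in(0,1/2)$ if, for some choice of block, there are a solution $(\lambda^*,u^*,v^*)$ of (5) with $u^*,v^*\ge0$, a triple $(\lambda,u,v)$ within distance $\epsilon$ of it, and matrices $W,V$ such that

$$
\begin{aligned}
&\lambda A=uv^T+W+\theta V,\quad V_{11}=E,\quad W_{12}^Tu=0,\quad W_{21}v=0,\quad\|V_{22}\|_\infty\le1,\\
&\|V_{12}\|_\infty\le1-\theta^{-1}(\|A_{12}\|_\infty+5)\epsilon,\quad\|V_{21}\|_\infty\le1-\theta^{-1}(\|A_{21}\|_\infty+5)\epsilon,\\
&\|W\|_2\le1-(\|A\|_2+7.5)\epsilon .
\end{aligned} \tag{6}
$$

Proposition 1 of [3] states that a positive multiple of $u^*(v^*)^T$ then solves (1). Our definition allows the best possible multipliers $W$ and $V$, so the bounds below do not depend on how these are found.

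### Main Results

**Theorem 1.** *Fix a rational $\theta>0$ and an integer $r\ge1$. There are constants $c,H>0$ such that, for every sufficiently large $n$, some $A\in\{0,1,\dots,H\}^{n\times n}$ has the following properties, where $T=2^{cn^2/\log n}$.*

*(i) Problem (1) has a unique solution $X^*$, which is constant on an $r\times r$ block and zero elsewhere. The test accepts with every sufficiently small tolerance.*

*(ii) Whenever the test accepts, $\epsilon\le2^{-T}$. If the multiplier $W$ is rational, its entries, written as fractions, take at least $T$ bits in total.*

*(iii) Let $\mathbf X^*=(X^*,X^*)$. Run (3) from $\mathbf X^0=0$, with errors whose norms sum to at most $\|\mathbf X^*\|/8$. If $\|\mathbf X^k-\mathbf X^*\|\le\|\mathbf X^*\|/2$, then $\sum_{j<k}\lambda_j\ge2^T$.*

*(iv) Run (4) from $y^0=0$. If $X_2^k$ is nonzero anywhere on the support of $X^*$, then $\sum_{j\le k}\log(2+\lambda_j)\ge T$.*

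For $r=10$ and the value $\theta=0.2$ used in the experiments of [3], we can take $H=24$. If $\lambda_j\le2^{\mathrm{poly}(n)}$, part (iv) requires far more iterations than the $4^n$ choices of a submatrix.

**Theorem 2.** *Fix a rational $\theta>0$. There is a constant $C$ such that, for all $H\ge2$ and $A\in\{0,1,\dots,H\}^{n\times n}$, if the test accepts with some tolerance, then it accepts with a tolerance $\epsilon\ge H^{-2^{Cn^2}}$.*

For fixed $\theta$ and fixed large enough $H$, the worst-case value of $\log\log(1/\epsilon)$ thus lies between $\Omega(n^2/\log n)$ and $O(n^2)$. We do not close this gap.

We know of no earlier lower bound for this test or for these two algorithms on (1). Doubly exponential behavior in general semidefinite programs goes back to Khachiyan's repeated squaring example (see Pataki and Touzov [9]), and it appears in Sturm's example for error bounds [13]. These examples perform $O(n)$ squarings in a matrix of order $n$, while the general upper bounds [6, 10] have a second exponent that is about quadratic in $n$. Bhardwaj, Chen and Narayanan [2] encode semidefinite feasibility in the uniqueness of a rank-one Max-Cut solution. Kang and Yang [8] study slow regions that first-order conic methods inherit from nearby problems, which is also the mechanism behind part (iii).

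The obstacle in problem (1) is that it has a single linear constraint and nonnegative data. Its optimal faces are semidefinite cones restricted only by entrywise zeros and signs; see Drusvyatskiy, Vavasis and Wolkowicz [5]. We must fit almost $n^2$ squarings into this form. Section 2 places the squarings in one matrix product whose cross terms are negligible, an idea related to Strassen's degeneration of matrix multiplication [12]. Section 3 replaces the linear constraints by a zero pattern, using the Beneš network [1] and the perfect shuffle [11]. Section 4 builds the data matrix, and Sections 5–7 prove the bounds.

## 2 A Gram System with a Very Small Entry

Let $M\ge2$ and $N=M^2$. Let $\Lambda=\mathbb Z_{2M+1}$, and let $K$ be the disjoint union of $\mathbb Z_M$ and $\mathbb Z_{M+1}$. For $1\le t\le N$, denote the residues of $t$ by $\ell_t\in\Lambda$, $i_t\in\mathbb Z_M$ and $j_t\in\mathbb Z_{M+1}$. The three moduli are pairwise coprime, so any two of these residues determine $t$.

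For $y\in\mathbb R^N$, let $B(y)\in\mathbb R^{\Lambda\times K}$ have the entry $y_t$ at $(\ell_t,i_t)$ and at $(\ell_t,j_t)$, and zeros elsewhere. We consider the equations

$$
y_1=\tfrac1{16},\qquad y_{t+1}=\big(B(y)^TB(y)\big)_{i_tj_t}\quad(1\le t<N). \tag{7}
$$

**Lemma 1.** *System (7) has exactly one solution with $\|B(y)\|\le1/4$. It satisfies $\|y\|\le1/12$ and $0<y_N\le2^{-2^N}$.*

**Proof.** The right-hand side of the equation for $y_{t+1}$ is the sum of the products $y_{t'}y_{t''}$ over

$$
t'=t+Mx,\qquad t''=t-(M+1)x',\qquad t'\equiv t''\pmod{2M+1}.
$$

The congruence says that $M(x-x')\equiv0$. Since $|x|,|x'|<M$, it holds exactly when $x=x'$. With $y$ extended by zeros, the equation reads

$$
y_{t+1}=y_t^2+\sum_{x\ne0}y_{t+Mx}\,y_{t-(M+1)x}. \tag{8}
$$

Put $\bar y_t=\frac12\,8^{-2^{t-1}}$, so that $\bar y_{t+1}=2\bar y_t^2$ and $\sum_t\bar y_t\le1/12$. Each term with $x\neq0$ in (8) has a factor whose index exceeds $t$. On the box $0\le y\le\bar y$, the right-hand side of (8) is therefore at most $\bar y_t^2+2\bar y_{t+1}/12\le\bar y_{t+1}$. Brouwer's theorem gives a solution in this box. It has $y_{t+1}\ge y_t^2>0$ and $\|B(y)\|=\sqrt2\|y\|\le1/4$.

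If $y$ and $y'$ are solutions whose matrices $B,B'$ have norm at most $1/4$, then

$$
\sqrt2\,\|y-y'\|\le\|B^TB-B'^TB'\|\le\tfrac12\|B-B'\|=\tfrac{\sqrt2}2\|y-y'\|.
$$

Hence $y=y'$. $\square$

We now enforce (7) by equations that are linear in a Gram matrix. They express primal feasibility, dual feasibility and a zero duality gap for a semidefinite relaxation of (7).

The unknowns are vectors $o$, $e_\ell,f_\ell$ $(\ell\in\Lambda)$ and $p_i,q_i$ $(i\in K)$ in a Euclidean space of any dimension. Write

$$
B_{\ell i}=\langle e_\ell,p_i\rangle,\quad F_{\ell i}=\langle f_\ell,q_i\rangle,\quad D_{ij}=\langle p_i,p_j\rangle,\quad Q_{ij}=\langle q_i,q_j\rangle,
$$

$$
\tau=\|o\|^2,\quad\sigma=\sum_\ell\|f_\ell\|^2+\sum_i\|p_i\|^2,\quad y_t=B_{\ell_ti_t},\quad\mu_t=\mu_t(F)=F_{\ell_ti_t}+F_{\ell_tj_t}.
$$

Let $C(\mu)$ have the entry $\mu_{t+1}$ at $(i_t,j_t)$ and $(j_t,i_t)$ for $t<N$, and zeros elsewhere. Note that $\|\mu(F)\|\le\sqrt2\|F\|$ and $\|C(\mu)\|\le\sqrt2\|\mu\|$. The system is

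$$
\langle e_\ell,e_{\ell'}\rangle=\tau\delta_{\ell\ell'},\quad B=B(y),\quad16y_1=\tau,\quad y_{t+1}=D_{i_tj_t}\ (t<N),\quad Q=\tau I+C(\mu), \tag{9}
$$

$$
8\sigma=\mu_1. \tag{10}
$$

**Lemma 2.** *System (9)–(10) has a solution with $\tau=1$. In every such solution, all vectors have norm at most one and $0<y_N\le2^{-2^N}$.*

**Proof.** Under (9), we have

$$
\Big\|\sum_\ell e_\ell\otimes f_\ell-\sum_ip_i\otimes q_i\Big\|^2=\tau\sigma-2\sum_{t\le N}y_t\mu_t+2\sum_{t<N}y_{t+1}\mu_{t+1}=\tau\Big(\sigma-\frac{\mu_1}8\Big). \tag{11}
$$

Consider a solution with $\tau=1$. The $q_i$ are unit vectors, so $8\sigma=\mu_1\le2\sqrt\sigma$ and $\sigma\le1/16$. This bounds all the vectors, and Bessel's inequality gives $\|B\|\le1/4$. For $C=C(\mu)$ we also have

$$
\|C\|^2\le4\|F\|^2\le4\sigma\|Q\|_2\le\tfrac14(1+\|C\|).
$$

Thus $\|C\|<1$, and the $q_i$ are linearly independent.

By (10) and (11), $\sum_\ell e_\ell\otimes f_\ell=\sum_ip_i\otimes q_i$. Contracting with $e_\ell$ gives $f_\ell=\sum_iB_{\ell i}q_i$. Substituting this back gives

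$$
\sum_i\Big(p_i-\sum_\ell B_{\ell i}e_\ell\Big)\otimes q_i=0.
$$

By independence, $p_i=\sum_\ell B_{\ell i}e_\ell$. Hence $D=B^TB$, so $y$ solves (7) and Lemma 1 applies.

For existence, take $y$ from Lemma 1 and put $B=B(y)$. The affine map $m\mapsto\mu\big(B(I+C(m))\big)$ on $\mathbb R^N$ has Lipschitz constant at most $2\|B\|\le1/2$, and it sends $0$ to $2y$. Its fixed point satisfies $\|m\|\le4\|y\|\le1/3$, so $Q=I+C(m)$ is positive definite. Choose vectors $q_i$ with Gram matrix $Q$, orthonormal vectors $e_\ell$, and a unit vector $o$. Set $f_\ell=\sum_iB_{\ell i}q_i$ and $p_i=\sum_\ell B_{\ell i}e_\ell$. Then $F=BQ$ and $D=B^TB$, so (9) holds. The left-hand side of (11) vanishes, which gives (10). $\square$

## 3 Reduction to Orthogonality Constraints

An *orthogonality system of size $d$* has unknown vectors $x_1,\dots,x_d$ and at most $d$ relations of the form $x_i+x_j=x_k$. It also has a set $\Omega$ of pairs of distinct indices, and it requires $\langle x_i,x_j\rangle=0$ for $\{i,j\}\in\Omega$. We place no limit on $|\Omega|$, since each pair will use only two entries of the data matrix.

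**Lemma 3.** *Consider homogeneous linear equations in the Gram matrix of $m\ge2$ vectors, with integer coefficients whose absolute values sum to $O(m^2)$. There is an orthogonality system of size $O(m\sqrt{\log m})$, containing these $m$ unknowns, whose solutions restrict to exactly the solutions of the given equations. A solution with norms at most one extends to a solution with norms $m^{O(1)}$.*

**Proof.** We will use the fact that any real matrix has the form $(\langle\alpha_i,\beta_j\rangle)$: take the $\alpha_i$ orthonormal and let the $\beta_j$ be its columns in this basis.

*Step 1: reduction to equalities between entries.* Write each equation as a signed sum of Gram entries, with repetitions, and introduce its partial sums. We obtain $O(m^2)$ additions $s+s'=s''$, each with three scalars of its own. The other conditions identify these scalars with each other, with Gram entries, or with zero.

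Index the additions by pairs $(i,j)$ with $i,j=O(m)$. Introduce vectors $\xi_i,\zeta_j,\zeta_j',\zeta_j''$ with the relations $\zeta_j+\zeta'_j=\zeta''_j$. Represent the three scalars of addition $(i,j)$ by the inner products of $\xi_i$ with $\zeta_j,\zeta_j',\zeta_j''$. The additions then hold automatically, and any scalars that satisfy them can be represented. A condition that a scalar vanishes becomes an orthogonality constraint.

Pad the list of vectors to length $2^h=O(m)$, index it by $\{0,1\}^h$, and call its Gram matrix $\Gamma$. The remaining conditions say that $\Gamma$ is constant on each class of a partition of its cells. Equivalently, $\Gamma\circ\pi=\Gamma$, where $\pi$ is a permutation of the cells that has these classes as its cycles.

*Step 2: routing.* By the theorem of Beneš [1], every permutation of $\{0,1\}^{2h}$ is a composition of $4h-1$ permutations, of which the $k$th changes only the bit in position $\min\{k,4h-k\}$. We apply this to $\pi$, viewing a cell as a row string followed by a column string.

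Between consecutive stages, rotate both strings by one position, so that the bit to be changed is always first in its string. The net rotation is zero. We obtain permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_\nu=\pi$ with $\nu\le8h$ and the following property. For every cell $c$, each of the two strings of $\pi_{l+1}(c)$ arises from the corresponding string of $\pi_l(c)$ by one of four maps: the identity, a rotation in either direction, or a flip of the first bit.

*Step 3: storage.* Let $g=\lceil\sqrt{\nu+1}\,\rceil$. Introduce vectors $\alpha_\rho,\beta_\rho,\alpha'_\rho,\beta'_\rho$ for $\rho\in\{0,1\}^h\times\mathbb Z_g$. Require the vectors of Step 1, the family $(\alpha,\beta)$ and the family $(\alpha',\beta')$ to span mutually orthogonal subspaces. For $0\le l\le\nu$, put

$$
S_l(i,j)=\big\langle\alpha_{(i,\,l\bmod g)},\ \beta_{(j,\,\lfloor l/g\rfloor)}\big\rangle,
$$

and define $S_l'$ in the same way from the primed vectors. The $S_l$ are disjoint blocks of one matrix, so they can take arbitrary values. We impose

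$$
S_0=\Gamma=S_\nu,\qquad S_l=S_l'\quad(l\le\nu),\qquad S_l\circ\pi_l=S'_{l+1}\circ\pi_{l+1}\quad(l<\nu). \tag{12}
$$

These conditions force $S_l=\Gamma\circ\pi_l^{-1}$, and they can be met exactly when $\Gamma\circ\pi=\Gamma$.

Each scalar equation in (12) has the form $\langle x,w\rangle=\langle x',w'\rangle$, where $x,w$ are orthogonal to $x',w'$. It is therefore equivalent to

$$
\langle x+x',\,w-w'\rangle=0.
$$

We make each distinct sum or difference a new unknown, defined by one relation. By Step 2, each $\alpha_\rho$ or $\beta_\rho$ is combined with only a bounded number of other vectors. The size is thus $O(2^hg)=O(m\sqrt{\log m})$. The representations described above have polynomially bounded norms. $\square$

**Proposition 1.** *For large $M$, put $\eta=2^{-2^{M^2}}$. There is an orthogonality system of size $d$, with $M\le d=O(M\sqrt{\log M})$, such that:*

*(a) every solution has $x_1=0$;*

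*(b) some vectors satisfy all the linear relations and have $\|x_1\|=1$, $\|x_i\|\le2^d$ for all $i$, and $0\le\langle x_i,x_j\rangle\le\eta$ on $\Omega$.*

**Proof.** Apply Lemma 3 to (9)–(10), with $x_1=o$, and add the constraint $\langle e_{\ell_N},p_{i_N}\rangle=0$. A solution with $o\ne0$ could be scaled to $\tau=1$, and it would have $y_N=0$, contrary to Lemma 2. For (b), extend the solution given by Lemma 2. It violates only the added constraint, by the amount $y_N$. $\square$

## 4 Construction of the Data Matrix

To obtain nonnegative data, we first make all inner products nonnegative. The same step forces the auxiliary vectors to vanish when $x_1$ does. The two indices in part (c) below will be used to follow the dual algorithm.

**Lemma 4.** *For large $M$, there are a $\{0,\pm1\}$-matrix $L$ with $O(M\sqrt{\log M})$ columns and a set $\Omega'$ of pairs of distinct column indices with the following properties. The matrix $L$ has at most six nonzeros in each row and three in each column, and:*

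*(a) if $X$ is positive semidefinite, entrywise nonnegative and zero on $\Omega'$, and $LX=0$, then $X=0$;*

*(b) some positive semidefinite, entrywise nonnegative $\hat X$ has $L\hat X=0$ and entries at most $\eta$ on $\Omega'$;*

*(c) two indices $h^+,h^-$ have equal columns in $L$, the only pair of $\Omega'$ that contains either of them is $\{h^+,h^-\}$, and the principal submatrix of $\hat X$ on them is $2I$.*

**Proof.** Start from the system of Proposition 1. Take unknown vectors $a_i,b_i$ $(i\le d)$, $c_i$ $(i\le3d)$, $g^\pm$ and $h^\pm$. Impose the old linear relations on the differences $b_i-a_i$. With $c_0=0$ and $c=c_{3d}$, impose also

$$
c_i=c_{i-1}+a_i+b_i\ \ (i\le d),\qquad c_i+c_i=c_{i-1}\ \ (d<i\le3d),
$$

$$
g^\pm=c\pm(b_1-a_1),\qquad h^++h^-=c+c.
$$

Thus $c=4^{-d}\sum_i(a_i+b_i)$. For $\{i,j\}\in\Omega$, require both $a_i$ and $b_i$ to be orthogonal to both $a_j$ and $b_j$. Require also $g^+\perp g^-$ and $h^+\perp h^-$.

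Suppose that a solution has only nonnegative inner products. The differences $b_i-a_i$ solve the old system, so $b_1=a_1$. Then $g^+=g^-=c$, which forces $c=0$. Expanding $\|\sum_i(a_i+b_i)\|^2=0$ shows that all $a_i$ and $b_i$ vanish, and hence so do all $c_i$. Finally, $h^+=-h^-$ and $h^+\perp h^-$ give $h^\pm=0$.

Next take the vectors $x_i$ of Proposition 1(b). Let $J$ be the adjacency matrix of the graph of pairs outside $\Omega$. The matrix $dI+J$ is diagonally dominant. We can therefore choose vectors $a_i$, orthogonal to all $x_j$, with Gram matrix $\rho^2(dI+J)$ for any $\rho\ge0$. Put $b_i=a_i+x_i$, and define $c_i$ and $g^\pm$ by the relations.

By continuity, some $\rho>0$ gives $\|c\|=1$. For this $\rho$, we have $4^d\le3\rho d+d2^d$, so $\rho\ge4^d/(6d)\ge2^d$. Put $h^\pm=c\pm w$, where $w$ is a unit vector orthogonal to all previous vectors.

All inner products among the $a_i$ and $b_i$ are nonnegative, and those that were required to vanish are at most $\eta$. In addition, for large $d$,

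$$
\langle c,b_j\rangle\ge4^{-d}\langle a_j,b_j\rangle=4^{-d}\rho^2d\ge\frac{4^d}{36d}\ge2^d\ge|\langle x_1,b_j\rangle|.
$$

Hence $g^\pm=c\pm x_1$ has nonnegative inner products with all $a_j$ and $b_j$. The $c_i$ are nonnegative combinations of these vectors. Each $h^\pm$ has the same inner products as $c$ with $a_i,b_i,c_i$ and $g^\pm$. Finally, $\langle g^+,g^-\rangle=\langle h^+,h^-\rangle=0$ and $\|h^\pm\|^2=2$. The whole Gram matrix is thus nonnegative.

Each relation has at most six terms, counted with repetition. Replace every unknown that occurs more than once by one copy for each occurrence, and join the copies by a chain of equalities. The copies inherit the orthogonality constraints. Let $L$ be the resulting coefficient matrix, $\Omega'$ the set of orthogonal pairs, and $\hat X$ the Gram matrix just constructed, with rows and columns repeated for the copies. The unknowns $h^\pm$ occur once each, so (c) holds as well. $\square$

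Fix a multiple $s\ge20$ of $r$ such that $s\theta$ is an integer and $s\theta\ge4$. Adjoin two indices $\omega^+,\omega^-$, extend $\hat X$ by zeros, and put

$$
Y_0=(I-L^TL/s)\oplus0_{2\times2}.
$$

Since $\|L\|_2^2\le6\cdot3$, we have $0\preceq Y_0\preceq I$. The entries of $L^TL$ are at most $3$ in absolute value.

On the old indices, let $(V_0)_{ij}=-(Y_0)_{ij}/\theta$ if $\{i,j\}\in\Omega'$, and let $(V_0)_{ij}=1$ otherwise. In the new rows and columns, let $V_0$ be zero except for the entry $1/(s\theta)$ at $(\omega^+,h^+)$ and at $(\omega^-,h^-)$. Then $\|V_0\|_\infty\le1$, and $|(V_0)_{ij}|<1$ on $\Omega'$. Define

$$
G=Y_0+\theta V_0,\qquad\gamma=\|G\|^*_\theta,\qquad\delta=\|\hat X\|_\theta-\langle G,\hat X\rangle .
$$

The entries of $sG$ are integers between $0$ and $s(1+\theta)$.

**Lemma 5.** *If $G$ has order $n_0$, then $\gamma<1$ and $0<\delta\le2\theta n_0^2\eta$.*

**Proof.** We have $\langle G,X\rangle\le\|X\|_\theta$ for all $X$. Equality requires $\langle Y_0,X\rangle=\|X\|_*$ and $\langle V_0,X\rangle=\|X\|_1$.

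The first condition gives $Y_0v=u$ for every singular pair $(u,v)$ of $X$ with positive singular value. Since $0\preceq Y_0\preceq I$, it follows that $u=v\in\ker(I-Y_0)$. So $X$ is positive semidefinite, is supported on the old indices, and satisfies $LX=0$. The second condition makes $X$ nonnegative and zero on $\Omega'$. Lemma 4(a) now gives $X=0$. Hence $\delta>0$, and $\gamma<1$ by compactness.

For the upper bound, note that $\langle Y_0,\hat X\rangle=\operatorname{tr}\hat X=\|\hat X\|_*$. Thus $\delta=\theta\sum_{i,j}(1-(V_0)_{ij})\hat X_{ij}$, and only the entries on $\Omega'$ contribute. $\square$

Given a large $n$, take $M=\lfloor c_0n/\sqrt{\log n}\rfloor$ with a small constant $c_0=c_0(r)$. We can then form the $n\times n$ matrix

$$
A_0=(\theta+1/r)E_{r\times r}\ \oplus\ \underbrace{G\oplus\dots\oplus G}_{100r^2\text{ copies}}\ \oplus\ 0 .
$$

We call its first block the *feature block*. The matrix of Theorem 1 is $A=sA_0$, with $H=s(1+\theta)$. For $\theta=0.2$ and $r=10$, we may take $s=20$. Lemma 5 gives

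$$
\log(1/\delta)\ge2^{\Omega(n^2/\log n)}. \tag{13}
$$

Since [3] suggests rescaling the data, we analyze $A=\kappa A_0$ for an arbitrary $\kappa>0$. The four parts of Theorem 1 follow from (13) and Propositions 2–5, respectively, with $\kappa=s$ and a sufficiently small $c$.

From now on, $\hat X$ is placed in the first copy of $G$ and padded with zeros. We assume that $\delta\le1/4$. Lemma 4(c) gives $\|\hat X\|_*\ge4$, and hence

$$
\langle G,\hat X\rangle\ge1,\qquad\|\hat X\|_\theta\le(1+\delta)\langle G,\hat X\rangle. \tag{14}
$$

Let $\bar u$ be the unit vector with entries $r^{-1/2}$ on the feature indices and zeros elsewhere.

## 5 Tolerance of the Stopping Test

**Proposition 2.** *The unique solution of (1) is $X^*=\bar u\bar u^T/(\kappa(1+\theta r))$, and the optimal value is $1/\kappa$. The test accepts with every sufficiently small tolerance.*

**Proof.** Apply (2) to each copy of $G$. With the feature block as the $(1,1)$ block, we obtain

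$$
A_0=\bar u\bar u^T+W+\theta V,\qquad W=0\oplus W_{22},\quad V=E\oplus V_{22},\quad\|W_{22}\|_2\le\gamma,\quad\|V_{22}\|_\infty\le\gamma. \tag{15}
$$

The largest singular value of $\bar u\bar u^T+W$ is $1$, and it is simple. So $\langle A_0,X\rangle\le\|X\|_\theta$, with equality exactly for the nonnegative multiples of $\bar u\bar u^T$. This proves the first claim.

The triple $(1/\kappa,\bar u,\bar u)$ solves (5). Since $\gamma<1$, this triple and the matrices in (15) satisfy (6) for all small $\epsilon$. $\square$

The certificate (15) is strictly complementary. The next result shows that every certificate nevertheless has very little slack.

**Proposition 3.** *If the test accepts with tolerance $\epsilon$, then $\epsilon\le\delta/7$. If $qW$ is an integer matrix for a positive integer $q$, then $q^{-2n}\le2(\|A\|_2+2)\delta$.*

**Remark 1.** The small margin is a property of the problem. Divide the feature block by $1+2\delta$, and call the resulting matrix $A_0'$. By (14), $1/(1+2\delta)<\gamma$. Then (15) gives $A_0'=Y'+\theta V'$ with $\|Y'\|_2,\|V'\|_\infty\le\gamma=\|A_0'\|_\theta^*$, and with $|V'_{ij}|<\gamma$ on the feature block. Every solution for $A_0'$ therefore vanishes on that block. Consequently, no sound test can certify the support for all data within relative error $2\delta$ of $A$.

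**Proof of Proposition 3.** By [3, Proposition 1] and Proposition 2, $u^*=v^*=\bar u$ after padding. Multiplying the first equation of (5) by $(u^*)^T$ gives $\lambda^*=1/\kappa$.

Since $\bar u$ vanishes on the indices of $\hat X$, we have $\langle uv^T,\hat X\rangle\le\epsilon^2\|\hat X\|_*$. Using (6), we obtain

$$
\begin{aligned}
\langle G,\hat X\rangle=\langle\lambda^*A,\hat X\rangle&\le\langle\lambda A,\hat X\rangle+\epsilon\|A\|_2\|\hat X\|_*\\
&\le\big(\epsilon^2+\|W\|_2+\epsilon\|A\|_2\big)\|\hat X\|_*+\theta\|\hat X\|_1.
\end{aligned}
$$

The last condition of (6) and the bound $\|\hat X\|_*\ge1$ now give

$$
7\epsilon\le1-\|W\|_2-\epsilon\|A\|_2-\epsilon^2\le\delta .
$$

This proves the first claim, and it also shows that $0<1-\|W\|_2\le(\|A\|_2+2)\delta$.

The number $\det(I-W^TW)$ is a positive integer multiple of $q^{-2n}$. It is at most $1-\|W\|_2^2$, which proves the second claim. $\square$

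The product of the denominators of $W$ is an admissible $q$, so the bit bound in Theorem 1(ii) follows.

For the upper bound, we use the following special case of [7, Theorem 1].

**Theorem 3 (Jeronimo, Perrucci and Tsigaridas).** *Let a nonempty compact set in $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ equations and weak inequalities of degree at most two, with integer coefficients of absolute value at most $H_1$. If the maximum of a coordinate over this set is positive, then it is at least*

$$
\big(2^{4+\nu/2}\max\{H_1,2\nu+2m\}\big)^{-\nu4^\nu}.
$$

**Proof of Theorem 2.** Fix a block for which the test accepts. If it accepts with a tolerance above $1/4$, we are done.

Otherwise, regard $\epsilon\in[0,1/4]$, both triples, $W$ and $V$ as variables. Introduce further scalars $a,w$ and $n\times n$ matrices $R_1,R_2$, and replace the last condition of (6) by

$$
0\le a\le nH,\quad a^2I-A^TA=R_1^TR_1,\quad w=1-(a+7.5)\epsilon\ge0,\quad w^2I-W^TW=R_2^TR_2 .
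$$

The possible positive values of $\epsilon$ are unchanged. There are $O(n^2)$ variables and constraints, all of degree at most two. After clearing denominators, the coefficients are $O(nH^2)$.

This set is closed, and we check that it is bounded. Equations (5) give $\|u^*\|=\|v^*\|=1$. Since $u^*,v^*\ge0$, they also force $A_{11}\ne0$. The equation $\lambda A_{11}=uv^T+W_{11}+\theta E$ then bounds $\lambda$, and hence $\lambda^*$. The constraints bound all other variables directly. Theorem 3, applied to the coordinate $\epsilon$, completes the proof. $\square$

## 6 Lower Bound for the Primal Algorithm

The copies of $G$ carry an almost optimal point that is much closer to the origin than the solution is. The primal iterates move away from this point very slowly.

**Proposition 4.** *Let $R=\|\mathbf X^*\|$ and $e_j=\|\mathbf X^{j+1}-p_{\lambda_j}(\mathbf X^j)\|$, and suppose that $\|\mathbf X^0\|+\sum_{j<k}e_j\le R/8$. If $\|\mathbf X^k-\mathbf X^*\|\le R/2$, then*

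$$
\sum_{j<k}\lambda_j\ge\frac1{64\kappa(1+\theta r)^2\delta}.
$$

**Proof.** Let $\bar X$ equal $\hat X/(100r^2\kappa\langle G,\hat X\rangle)$ on each copy of $G$, and zero elsewhere. The pair $\bar{\mathbf X}=(\bar X,\bar X)$ is feasible, and (14) gives $f(\bar{\mathbf X})\le(1+\delta)/\kappa$. Since $\|\hat X\|_\theta\ge(1+\theta)\|\hat X\|$, we also have

$$
\|\bar X\|\le\frac{1+\delta}{10r\kappa(1+\theta)}\le\frac{\|X^*\|}8 .
$$

For $\mathbf P=p_\lambda(\mathbf X)$, strong convexity of the subproblem and the bound $f(\mathbf P)\ge1/\kappa$ give

$$
\|\mathbf P-\bar{\mathbf X}\|^2\le\|\mathbf X-\bar{\mathbf X}\|^2+2\lambda\big(f(\bar{\mathbf X})-f(\mathbf P)\big)\le\|\mathbf X-\bar{\mathbf X}\|^2+2\lambda\delta/\kappa .
$$

Put $S=\sum_{j<k}\lambda_j$. By induction,

$$
\|\mathbf X^k-\bar{\mathbf X}\|\le\big(\|\mathbf X^0-\bar{\mathbf X}\|^2+2S\delta/\kappa\big)^{1/2}+\sum_{j<k}e_j .
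$$

Therefore $R/2\le\|\mathbf X^k\|\le3R/8+\sqrt{2S\delta/\kappa}$. It follows that $S\ge\kappa R^2/(128\delta)$, where $R^2=2/(\kappa(1+\theta r))^2$. $\square$

## 7 Lower Bound for the Dual Algorithm

The experiments in [3] use the dual algorithm. We show that it cannot select any entry of the feature until its multiplier is exactly optimal. We then follow one coordinate of the multiplier, which must be very small at optimality and can shrink only by a limited factor in each iteration. The next lemma isolates such coordinates.

**Lemma 6.** *Let $\|Y\|_2\le1$, let $U$ and $U'$ have orthonormal columns, and write $[X]=U^TXU'$. If $YU'=U[Y]$ and $Y^TU=U'[Y]^T$, then every $X$ satisfies*

$$
0\le\|[X]\|_*-\langle[Y],[X]\rangle\le\|X\|_*-\langle Y,X\rangle .
$$

**Proof.** The first inequality holds because $\|[Y]\|_2\le1$. For the second, choose $S$ with $\|S\|_2\le1$ and $\langle S,[X]\rangle=\|[X]\|_*$. The matrix $Y$ is block diagonal in orthonormal bases that extend $U$ and $U'$. Hence $Y+U(S-[Y])U'^T$ has spectral norm at most one, and its inner product with $X$ is at most $\|X\|_*$. $\square$

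**Proposition 5.** *Run (4) from $y^0=0$, and put $\Pi_k=\prod_{j<k}(1+C_0\lambda_j)$, where $C_0=2/\kappa+2\theta n$. If $X_2^k$ has a nonzero entry in the feature block, then $\Pi_{k+1}\ge1/(s\sqrt\delta)$.*

**Proof.** Write $y^k=(z^k,Z^k)$ and $Y^k=z^kA+Z^k$. The optimality conditions and the update in (4) give

$$
Y^{k+1}\in\partial\|X_1^k\|_*,\qquad-Z^{k+1}\in\theta\,\partial\|X_2^k\|_1,\qquad Z^{k+1}=Z^k-\lambda_k(X_1^k-X_2^k). \tag{16}
$$

It follows that $\mathcal A(\mathbf X^k)$ is normal at $y^{k+1}$ to the convex set

$$
\mathcal D=\{(z,Z):\ \|zA+Z\|_2\le1,\ \|Z\|_\infty\le\theta\}.
$$

Thus $y^{k+1}$ is the projection of $y^k+\lambda_kb$ onto $\mathcal D$. Since $y^k\in\mathcal D$, we have $\|y^{k+1}-y^k\|^2\le\lambda_k(z^{k+1}-z^k)$. In particular, $z^k$ is nondecreasing and $\|y^{k+1}-y^k\|\le\lambda_k$.

Projections are unique. Hence $Z^k$ and $Y^k$ are invariant under every pair of signed row and column permutations that preserves $A$.

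*Step 1: the feature block.* We may permute the feature rows, permute the feature columns, or negate all of these rows and columns together. So $Z^k_{11}=\zeta^kE$ for a scalar $\zeta^k$, and the blocks $Z^k_{12}$ and $Z^k_{21}$ vanish. Lemma 6 therefore applies to $Y^k$ with $U=U'=\bar u$, and

$$
\bar u^TY^k\bar u=\kappa z^k(1+\theta r)+r\zeta^k. \tag{17}
$$

Since this number is at most one and $\zeta^k\ge-\theta$, we have $0\le z^k\le1/\kappa$. Also $\|\mathcal A(\mathbf X^k)\|=\|b-(y^{k+1}-y^k)/\lambda_k\|\le2$. By (16),

$$
\|X_1^k\|_*\le f(\mathbf X^k)=\langle y^{k+1},\mathcal A(\mathbf X^k)\rangle\le2\|y^{k+1}\|\le C_0. \tag{18}
$$

Suppose that $X_2^k$ is nonzero on the feature block. Then $|\zeta^{k+1}|=\theta$. Let $j\le k$ be the first index with $|\zeta^{j+1}|=\theta$.

If $\zeta^{j+1}=\theta$, then (16) gives $\bar u^TX_1^j\bar u<\bar u^TX_2^j\bar u\le0$. Lemma 6 then gives $\bar u^TY^{j+1}\bar u=-1$, which contradicts (17).

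So $\zeta^{j+1}=-\theta$. Now $\bar u^TX_1^j\bar u>\bar u^TX_2^j\bar u\ge0$, and Lemma 6 gives $\bar u^TY^{j+1}\bar u=1$. By (17), $\kappa z^{j+1}=1$.

*Step 2: a slowly shrinking coordinate.* In the first copy of $G$, exchange the rows $h^\pm$, the rows $\omega^\pm$ and the columns $h^\pm$, all at once. This preserves $A$ by Lemma 4(c). The $(-1)$-eigenspaces of the row and column exchanges have the bases

$$
U=\tfrac1{\sqrt2}\big[\mathbf e_{h^+}-\mathbf e_{h^-},\ \mathbf e_{\omega^+}-\mathbf e_{\omega^-}\big],\qquad U'=\tfrac1{\sqrt2}(\mathbf e_{h^+}-\mathbf e_{h^-}),
$$

where the $\mathbf e_i$ are coordinate vectors. By invariance, Lemma 6 applies to every $Y^i$ with these bases. Write $U^TXU'=(\alpha(X),\beta(X))^T$, and note that $\beta(A)=\kappa/s$. We claim that

$$
\beta(Y^i)\ge\frac{\kappa z^i}{s\,\Pi_i}\qquad\text{for all }i\ge0. \tag{19}
$$

Both sides vanish for $i=0$. For the induction step, there are two cases.

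Suppose first that $\beta(X_2^i)<0$. Then $X_2^i$ is negative at $(\omega^+,h^+)$ or $(\omega^-,h^-)$, or it is positive at $(\omega^+,h^-)$ or $(\omega^-,h^+)$. By (16) and invariance, $Z^{i+1}_{\omega^+h^+}=\theta$ or $Z^{i+1}_{\omega^+h^-}=-\theta$. In either case,

$$
\beta(Z^{i+1})=Z^{i+1}_{\omega^+h^+}-Z^{i+1}_{\omega^+h^-}\ge0.
$$

Hence $\beta(Y^{i+1})\ge\kappa z^{i+1}/s$, which implies (19) for $i+1$.

Suppose next that $\beta(X_2^i)\ge0$. By (16) and Lemma 6, $U^TX_1^iU'=p\,U^TY^{i+1}U'$, where $p=\|U^TX_1^iU'\|$. By (18), $p\le C_0$. The update in (16) gives

$$
(1+\lambda_ip)\,\beta(Y^{i+1})=\beta(Y^i)+\frac\kappa s(z^{i+1}-z^i)+\lambda_i\beta(X_2^i)\ge\frac{\kappa z^{i+1}}{s\,\Pi_i}.
$$

This proves (19).

*Step 3: the coordinate at optimality.* Let $Y=Y^{j+1}$. By Step 1, $Y=A_0+Z^{j+1}$, so

$$
\|\hat X\|_*-\langle Y,\hat X\rangle\le\|\hat X\|_\theta-\langle G,\hat X\rangle=\delta .
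$$

Lemma 4(c) gives $U^T\hat XU'=(2,0)^T$, so Lemma 6 yields $2(1-\alpha(Y))\le\delta$. Consequently,

$$
\beta(Y)^2\le1-\alpha(Y)^2\le2(1-\alpha(Y))\le\delta .
$$

Comparing this with (19) at $i=j+1$, we obtain $\Pi_{k+1}\ge\Pi_{j+1}\ge1/(s\sqrt\delta)$. $\square$

For $\kappa=s$, we have $\log(1+C_0\lambda_j)=O(\log n)\cdot\log(2+\lambda_j)$. Proposition 5 and (13) therefore give part (iv), and the proof of Theorem 1 is complete.
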